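# A Staircase of Sample Complexities in Individualized Multilayer Tensor Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized multilayer tensor learning describes each subject's image by $R$ rank-one layers shared by the population and one rank-one layer of the subject's own. We ask how many subjects are needed to learn the shared layers as the noise level $\sigma$ grows. We assume one modality, Gaussian noise of known level, no orthogonality constraint, and an unknown bounded law for the subject-level quantities. For $D$-way images with $P$ pixels and fixed, sufficiently long sides, we find thresholds $0=R_1\le R_2\le\cdots$ with the following property. For generic layers and a generic law, the local minimax sample complexity has order $\sigma^{2d}$ whenever $R_{d-1}<R\le R_d-\varepsilon P$. The first jump, from $\sigma^4$ to $\sigma^6$, occurs at $R_2=(1-2^{-(D-1)/2}+o(1))P$. The later thresholds are only bracketed: up to rounding, $d$ lies within a factor $e$ of $(1-R/P)^{-1/(D-1)}$. On the first step, the hardest nondegenerate laws require order $\sigma^8$ subjects. On every step, a spectral algorithm without initialization recovers the span of the shared layers at the root-$N$ rate.

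## 1 Introduction

Many imaging studies must separate a background common to all subjects from a signal whose position differs between subjects. Decompositions into joint and individual parts have been developed for multi-source data (Lock et al., 2013) and brain networks (Wang, Zhang and Dunson, 2019). Tang, Bi and Qu (2019) introduced a tensor version, individualized multilayer tensor learning (IMTL), for optical images of breast tissue.

Two features of that application motivated the model: the signals are weak, and subjects are scarce. The basic statistical question is how the two trade off. The theory of Tang, Bi and Qu does not track the noise level, and their identifiability condition requires $R$ to be less than half the sum of the side lengths.

Without individualized layers the answer is simple. Principal component analysis finds the span of the population layers from order $\sigma^4$ subjects, whatever their number. An individualized layer occupies a negligible fraction of the dimensions of a large image, so one might expect it to leave this exponent unchanged.

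We show that it makes the exponent unbounded. Our setting has one modality, Gaussian noise, no orthogonality constraint, generic layers and large fixed images. For a generic law of the subject-level quantities, the local minimax sample complexity follows a staircase in $R$. For matrix images it is $\sigma^4$ until $R$ reaches about 29.3% of the number of pixels. It is then $\sigma^6$ until at least 44.9%, and the exponent diverges as the fraction approaches one. Heterogeneity has a cost even for $R=1$: nondegenerate sign-symmetric laws require order $\sigma^8$ subjects.

It is known that estimation at high noise is governed by the first informative moment. This principle was established for multi-reference alignment and orbit recovery (Perry et al., 2019; Bandeira et al., 2020, 2023), and Balanov, Bendory and Edidin (2026) study weak-signal latent-variable models more generally. In multi-reference alignment with generic signals, the third moment suffices. Here the latent law is an infinite-dimensional nuisance parameter, and the work lies in determining which moment is the first informative one.

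Two other lines of work are close. González-Sanz et al. (2025) estimate the equations of an algebraic set from a debiased moment matrix, and our algorithm begins with that step. Johnston, Lovitz and Vijayaraghavan (2023) and Dastidar, Weicht and Wein (2025) find rank-one matrices in a given subspace. In IMTL the subspace is itself hidden.

Our main technical result is a rigidity property of subspaces built from generic rank-one tensors. It implies that, away from the thresholds, the first moment on which the model places any constraint generically identifies every population layer.

Section 2 sets up the model and its thresholds, and Section 3 constructs the estimators. Section 4 states the theorems, Section 5 gives examples, and Section 6 lists what remains open. All proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Notation and Operations

Let $V=\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge2$, and put $P=\prod_jp_j$ and $p=\min_jp_j\ge2$. Let $\Sigma$ be the cone of outer products $a^1\circ\cdots\circ a^D$. Its dimension is
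$$n=1+\sum_j(p_j-1)\le DP/p .$$
Norms are Frobenius norms.

Write $V_d$ for the $d$th symmetric power of $V$, and write symmetric products by juxtaposition. Thus $\mathbf E\,\Theta^d\in V_d$ is the $d$th moment of a random image $\Theta$. The dual of $V_d$ is the space of forms (homogeneous polynomials) of degree $d$ in the pixels. The derivative in direction $v$ is $\partial_v$.

A collection of vectors is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every collection is generic. Rank-one tensors are generic if their factor vectors are generic before normalization.

### 2.2 Basic Framework and Background

We observe independent images
$$X_i=\Theta_i+\sigma Z_i,\qquad \Theta_i=\sum_{r=1}^Rw_{ir}B_r+S_i,\qquad i=1,\dots,N. \tag{1}$$
The population layers $B=(B_1,\dots,B_R)$ are unit tensors in $\Sigma$, with $R\ge1$ known. Their span is $L=L(B)$. The noise $Z_i$ is standard Gaussian and independent of $\Theta_i$, and $\sigma\ge1$ is known.

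Following Kiefer and Wolfowitz (1956), we treat the pairs $(w_i,S_i)$ as draws from an unknown law $G$ on
$$\mathcal K=\{(w,S)\in\mathbb R^R\times\Sigma:\ \|w\|\le1,\ \|S\|\le1\}.$$
Call $G$ *nondegenerate* if every polynomial vanishing on its support vanishes on $\mathbb R^R\times\Sigma$. This holds whenever the loadings and the factor vectors of $S$ have a joint density. Call $G$ *sign-symmetric* if it is invariant under changing the sign of $S$ or of any single $w_r$.

Tang, Bi and Qu impose $\langle B_r,S_i\rangle=0$ to secure identifiability. We omit this constraint. For generic layers it would force $S_i=0$ as soon as $R\ge n$.

The loss is $\operatorname{dist}(B,B')=\min\max_r\|B_r\pm B'_{\pi(r)}\|$, with the minimum taken over signs and permutations $\pi$. The local minimax risk is
$$\mathfrak R_\delta(B,G)=\inf_{\hat B}\ \sup\big\{\mathbf E_{B',G'}\operatorname{dist}(\hat B,B'):\ \operatorname{dist}(B',B)\le\delta,\ \|G'-G\|_{\rm TV}\le\delta\big\}.$$
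In statistical statements, the constants $c,C>0$ may depend on the image format, $B$, $G$, $\delta$ and $d$. They never depend on $N$ or $\sigma$.

### 2.3 Equations of the Multilayer Model

Since $G$ is unrestricted, the information about $B$ comes from the fact that the signal lies in $L+\Sigma$. For matrix images, consider a combination of $2\times2$ minors that is unchanged by adding elements of $L$. It vanishes on every $\Theta_i$, whatever the loadings and the individualized layer.

In general, define
$$I_d(L)=\{\text{forms } f \text{ of degree } d:\ f|_\Sigma=0,\ \ \partial_vf=0\text{ for all }v\in L\}.$$
This is the annihilator of
$$E_d(L)=H_d+L\,V_{d-1},\qquad H_d=\operatorname{span}\{S^d:S\in\Sigma\}.$$
The $d$th moment of the signal lies in
$$E_d^\circ(L)=\operatorname{span}\{y^d:y\in L+\Sigma\}\subseteq E_d(L).$$

Each additional layer removes equations. Define the *threshold* $R_d$ as the largest $R$ for which $I_d(L)\ne0$ with generic layers, and set $R_d=0$ if there is no such $R$. Then $R_1=0$. Multiplying an equation by a linear form that vanishes on $L$ shows that $R_d\le R_{d+1}$.

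**Lemma 1.** *Let $B$ be generic and $R>R_{d-1}$. No nonzero polynomial of degree less than $d$ vanishes on $L+\Sigma$, and $E_d^\circ(L)=E_d(L)$.*

## 3 Computation

For a polynomial $u$ on $V$, let $u^\dagger=\exp(-\sigma^2\Delta/2)u$ be its Hermite correction, where $\Delta$ is the Laplacian. Then $\mathbf E\,u^\dagger(\theta+\sigma Z)=u(\theta)$. Since the signals are bounded,
$$\mathbf E\Big|\frac1N\sum_iu^\dagger(X_i)-\mathbf E\,u(\Theta)\Big|\le C_u\frac{\sigma^{\deg u}}{\sqrt N}. \tag{2}$$

**Algorithm 1: Spectral recovery of the population subspace.**

1. (*Calibration*) Draw $R$ rank-one tensors with Gaussian factors, and let $L_0$ be their span. Find the least $d$ with $I_d(L_0)\ne0$, and set $q=\dim I_d(L_0)$.
2. (*Equations*) On forms of degree $d$, compute $\hat M(f,g)=N^{-1}\sum_i(fg)^\dagger(X_i)$. Let $\hat f_1,\dots,\hat f_q$ be orthonormal eigenvectors for its $q$ smallest eigenvalues.
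3. (*Invariant directions*) On $V$, compute $\hat J(u,v)=\sum_l\langle\partial_u\hat f_l,\partial_v\hat f_l\rangle$. Return the span $\hat L$ of the eigenvectors for its $R$ smallest eigenvalues.

For fixed $d$, this requires linear algebra of size $P^{O(d)}$ and one pass through the data.

**Lemma 2.** *Fix $D,d\ge2$ and $\varepsilon>0$, and let $p$ be sufficiently large. Suppose that $R_{d-1}<R\le R_d-\varepsilon P$, that $B$ is generic, and that $G$ is nondegenerate. The orthogonal projections onto $\hat L$ and $L$ satisfy*
$$\mathbf E\|\Pi_{\hat L}-\Pi_L\|\le C\sigma^{2d}/\sqrt N .$$

To estimate the layers themselves we use minimum distance. Let $\mathcal M_d$ be the compact set of pairs $(B',T')$ such that $T'$ lies in the convex hull of
$$\Big\{\pm\Big(\sum_rw_rB'_r+S\Big)^d:(w,S)\in\mathcal K\Big\}.$$
Choose a polynomial weight $g$ with $|g|\le1$ on the ball of radius $R+1$. Let $\hat T$ be the Hermite estimate of $\mathbf E\,g(\Theta)\Theta^d$, and take
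$$(\hat B,\tilde T)\in\arg\min\{\|T'-\hat T\|:(B',T')\in\mathcal M_d\}. \tag{3}$$
We do not claim that (3) can be solved in time polynomial in $P$.

## 4 Theory

We begin with identifiability from a single moment.

**Proposition 1.** *Fix $D,d\ge2$ and $\varepsilon>0$, and let $p$ be sufficiently large. Let $1\le R\le R_d-\varepsilon P$, and let $B$ be generic.*

*(i) If $\partial_vf=0$ for all $f\in I_d(L)$, then $v\in L$.*

*(ii) For almost every $T\in E_d(L)$, any $R$ unit layers $B'$ with $T\in E_d(L(B'))$ satisfy $\operatorname{dist}(B,B')=0$.*

*(iii) For almost every $T\in E_d(L)$, there is a constant $C$ such that*
$$\operatorname{dist}(B',B'')\le C\|T'-T''\|$$
*whenever $B',B''$ are near $B$, and $T'\in E_d(L(B'))$ and $T''\in E_d(L(B''))$ are near $T$.*

The main theorem converts the thresholds into statistical rates.

**Theorem 1.** *In model (1), let $B$ be generic and $d\ge2$.*

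*(a) Suppose $R>R_{d-1}$. For every nondegenerate $G$ and every $\delta>0$,*
$$\mathfrak R_\delta(B,G)\ge c\min\{1,\sigma^d/\sqrt N\}.$$

*(b) Let $\varepsilon>0$. Suppose $R\le R_d-\varepsilon P$ and $p\ge p_0(D,d,\varepsilon)$. There is a set $\mathcal G_B$ of laws, open and dense in total variation, such that for $G\in\mathcal G_B$ and all sufficiently small $\delta$,*
$$\mathfrak R_\delta(B,G)\le C\sigma^d/\sqrt N .$$
*For every nondegenerate $G$, the same bound holds with $\sigma^{2d}$ in place of $\sigma^d$.*

*(c) For every $R$, every nondegenerate sign-symmetric $G$ and every $\delta>0$,*
$$\mathfrak R_\delta(B,G)\ge c\min\{1,\sigma^4/\sqrt N\}.$$

By a *generic law* we mean a nondegenerate law in $\mathcal G_B$. Such laws are dense. By the *$d$th step* we mean the range $R_{d-1}<R\le R_d-\varepsilon P$. For a generic law on this step, parts (a) and (b) match, so a small error $\eta$ requires, and is attained with,
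$$N\asymp\sigma^{2d}/\eta^2$$
subjects. On the first step, where $d=2$, parts (b) and (c) also match. The hardest nondegenerate laws there have $N\asymp\sigma^8/\eta^2$.

The next result locates the thresholds.

**Theorem 2.** *Fix $D$ and let $p\to\infty$. Then*
$$R_2/P\to1-2^{-(D-1)/2}.$$
*For each fixed $d\ge3$,*
$$1-(d!)^{-(D-1)/d}-o(1)\ \le\ R_d/P\ \le\ 1-d^{-(D-1)}+o(1).$$

Combining the two theorems with $d!>(d/e)^d$ gives the following.

**Corollary 1.** *Let $p\to\infty$ and $R/P\to\rho\in(0,1)$, and put $\beta=(1-\rho)^{-1/(D-1)}$. For each sufficiently large format, generic layers and a generic law, the local minimax sample complexity is at least of order $\sigma^{2\lceil\beta\rceil}$. It is at most of order $\sigma^{2d}$, where $d\le\lceil e\beta\rceil$ is the least integer with $d!>\beta^d$.*

**Remark 1.** At fixed noise, root-$N$ estimation is thus possible for any fixed fraction $R/P<1$, once the images are large. This needs no independence or orthogonality between the two kinds of layers. However, no single power of $\sigma$ suffices for all such fractions.

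## 5 Examples

Table 1 evaluates the theorems for matrix images and for three-way images.

**Table 1.** Order of the number of subjects, for generic layers, a generic law and large images with $R/P\to\rho$.

| Images | $\sigma^4$ | $\sigma^6$ | At $\rho=0.9$ |
|---|---|---|---|
| $D=2$ | $\rho<0.292$ | $0.293<\rho<0.449$ | between $\sigma^{20}$ and $\sigma^{50}$ |
| $D=3$ | $\rho<1/2$ | $1/2<\rho<0.697$ | between $\sigma^{8}$ and $\sigma^{14}$ |

One can also let $S_i$ be a sum of $k\ge2$ bounded rank-one tensors, and define $H_d$, $I_d$ and $R_d$ from this larger cone. The proof of Theorem 1(a,b) uses the rank of $S_i$ only in the case $d=2$ of Section A.4. That case does not arise here, because by polarization no nonzero quadratic form vanishes on all sums of two rank-one tensors. Hence Theorem 1(a,b) remains valid.

For matrices, the equations of lowest degree are the minors of order $k+1$. Their derivatives are combinations of minors of order $k$, so
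$$\dim I_{k+1}(L)\ge\binom{p_1}{k+1}\binom{p_2}{k+1}-R\binom{p_1}{k}\binom{p_2}{k}.$$
For fixed $k$ and large $p$, the generic sample complexity therefore has order $\sigma^{2k+2}$ throughout $1\le R\le(1-\varepsilon)P/(k+1)^2$. Each additional individualized layer costs a factor $\sigma^2$.

## 6 Discussion

In model (1), the cost of weak signals is governed by the lowest degree of an equation that survives removal of the population layers. Adding population layers raises that degree, and so raises the power of the noise level in the required sample size.

The staircase is not completely located. Theorem 2 is sharp for $R_2$ only, and we conjecture that its lower bound is the true limit of $R_d/P$ for every $d$. This is a maximal-rank question for algebras generated by general forms, of the kind studied by Boij and Conca (2018).

Our constants do not track the image size. Algorithm 1 uses moments of order $2d$, and we do not know an efficient method that uses only order $d$. The model with several modalities and a common individualized layer is not covered.

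## Supplementary Materials

### A.1 Preliminaries

In Sections A.1–A.4 we complexify all spaces. The real statements follow because ranks do not change under field extension. A matrix whose entries are polynomials over $\mathbb Q$ has its largest rank at generic points. In particular, specializing the layers cannot decrease $\dim I_d(L)$.

For a subspace $E\subseteq V_d$, define its *vertex* by $\operatorname{vert}E=\{v:vV_{d-1}\subseteq E\}$. By duality,
$$\dim\,(vV_{d-1}+E)/E=\dim\partial_v(E^\perp). \tag{4}$$

*Proof of Lemma 1.* The set $L+\Sigma$ is a cone, so it suffices to consider forms. If $f$ vanishes on it, so does $\partial_vf$ for every $v\in L$. A nonzero vanishing form of least degree $j$ therefore lies in $I_j(L)$, which forces $j\ge d$. For the same reason, every vanishing form of degree $d$ lies in $I_d(L)$. Taking annihilators gives $E_d^\circ(L)=E_d(L)$. ∎

The next lemma is a set-pair argument in the style of Lovász (1977).

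**Lemma A.1.** *Let $\mathcal J$ be a space of forms of degree $q\ge1$. Suppose that, for rank-one $b_1,\dots,b_t$ generic over a field of definition of $\mathcal J$, some nonzero $f\in\mathcal J$ is killed by every $\partial_{b_i}$. Then $\dim\mathcal J\ge\binom{t+q}{q}$.*

*Proof.* Take $t+q$ such generic tensors. For each $q$-subset $J$ of indices, choose a nonzero $f_J\in\mathcal J$ that is killed by $\partial_{b_i}$ for $i\notin J$ and depends only on those $b_i$. For another $q$-subset $J'\ne J$, we have $\prod_{i\in J'}\partial_{b_i}f_J=0$. For $J'=J$ this scalar is nonzero, because rank-one tensors span $V$ and the $b_i$ with $i\in J$ are generic over $f_J$. The forms $f_J$ are therefore independent. ∎

### A.2 Proof of Theorem 2

**Lower bounds.** The $L$-invariant forms of degree $d$ form a space of dimension $\binom{P-R+d-1}{d}$. Vanishing on $\Sigma$ imposes at most
$$\dim H_d=\prod_j\binom{p_j+d-1}{d}=(1+o(1))\frac{P^d}{(d!)^D}$$
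conditions. Comparing the two counts gives the lower bound on $R_d$ for every $d\ge2$.

**Upper bound for general $d$.** We construct surjections $\phi_j:\mathbb C^{p_1\times\cdots\times p_j}\to\mathbb C^{m_j}$ with three properties:

- the kernel is spanned by rank-one tensors;
- the $l$th coordinate vector is the image of a rank-one tensor $u_l$, for each $l$;
- no nonzero polynomial of degree at most $d$ vanishes on the image of the rank-one tensors.

Let $\phi_1$ be the identity. Given $\phi_j$, choose linear maps $\psi_1,\dots,\psi_{m_j}$ from $\mathbb C^{p_{j+1}}$ to $\mathbb C^{\lfloor p_{j+1}/d\rfloor}$, any $d$ of which are jointly surjective. Put
$$\phi_{j+1}(u\circ c)=\big(\phi_j(u)_l\,\psi_l(c)\big)_{l\le m_j}.$$
Its kernel is $\ker\phi_j\otimes\mathbb C^{p_{j+1}}+\sum_lu_l\otimes\ker\psi_l$, and the first two properties follow.

For the third, suppose $f$ has degree at most $d$ and vanishes on the image of the rank-one tensors. By induction, $f((y_l\psi_l(c))_l)$ vanishes identically in $y$. Hence each component of $f$ that is homogeneous in every block vanishes at $(\psi_l(c))_l$ for all $c$. Such a component involves at most $d$ blocks, so it is zero.

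Thus $I_d(\ker\phi_D)=0$, and
$$R_d<P-p_1\prod_{j\ge2}\lfloor p_j/d\rfloor .$$

**Sharp upper bound for $d=2$.** We combine direct-sum degenerations, as in Abo, Ottaviani and Peterson (2009) and He et al. (2019), with pipage rounding (Ageev and Sviridenko, 2004).

Take nonzero spaces $A_{j,0},A_{j,1}$ for $j\le D$. For $e\in\{0,1\}^D$, let $\bar e$ be its complement and put $A_e=\bigotimes_jA_{j,e_j}$. Every product $A_e\otimes A_{\bar e}$ is the same space $\bigotimes_j(A_{j,0}\otimes A_{j,1})$.

Given rational weights $\alpha_e\in[0,1]$, let $W_e\subseteq A_e$ be the annihilator of $(1-\alpha_e)\dim A_e$ linearly independent rank-one tensors. Call $\alpha$ *realizable* if, for some dimensions and some such choice, the $2^{D-1}$ subspaces $W_e\otimes W_{\bar e}$ are independent. A generic choice then works as well. We claim that
$$\sum_{\{e,\bar e\}}\alpha_e\alpha_{\bar e}\le1\quad\Longrightarrow\quad\alpha\text{ is realizable}. \tag{5}$$

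In a realization, any one dimension can be multiplied by an integer, by tensoring with an auxiliary space. Suppose two realizable vectors differ only at indices $e$ with $e_j=i$, for a fixed $(j,i)$. Scale their realizations so that all spaces except $A_{j,i}$ agree, and use the same generic $W_e$ in both whenever $e_j\ne i$. Now take the direct sum of the two versions of $A_{j,i}$, and of the remaining $W_e$. By choosing the ratio of the two dimensions, we realize any rational convex combination of the two vectors.

We prove (5) by induction on the number of weights in $(0,1)$. Suppose two such weights $\alpha_e,\alpha_{e'}$ belong to different complementary pairs. Then $e_j=e'_j$ for some $j$, and the sum in (5) is affine in these two weights. Move them in both directions along a rational line that preserves the sum, until one reaches $0$ or $1$. Both endpoints are realizable by induction, so $\alpha$ is realizable.

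Otherwise all but at most one of the products in (5) equal $0$ or $1$. Since their sum is at most one, at most one product is nonzero, and independence is trivial. This proves (5).

Fix a rational $a$ with $0<a<2^{-(D-1)/2}$. By (5), the constant vector $a$ has a realization in which all dimensions equal some integer $m$. Split each mode of $V$ into groups of $m$ coordinates and a remainder of fewer than $m$. Let $L$ be spanned by the coordinate tensors that meet a remainder, together with $(1-a)m^D$ generic rank-one tensors in each full block. Then
$$R_0:=\dim L=(1-a+o(1))P.$$

The space $I_2(L)$ is the kernel of the restriction of $\operatorname{Sym}^2(L^\perp)$ to $\Sigma$. This map is graded by the unordered pair of groups used in each mode. When the two groups differ in every mode, the graded piece is the sum map on $\bigoplus W_e\otimes W_{\bar e}$, which is injective. The other pieces have total dimension at most $DmP^2/p$.

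Hence $\dim I_2\le DmP^2/p$ for $R_0$ generic layers. If $R_2=R_0+t$ with $t>0$, Lemma A.1 gives $t^2/2\le DmP^2/p$, so $t=o(P)$. Letting $a$ increase to $2^{-(D-1)/2}$ completes the proof. ∎

### A.3 Rigidity

A *plain item* is a tuple $x=(a^1,\dots,a^D)$ of factor vectors, with tensor $b(x)=a^1\circ\cdots\circ a^D$. A *marked item* also carries an element of $V_{d-1}$. All sets of items below are generic and consist of items of one kind. Write $L(A)=\operatorname{span}\{b(x):x\in A\}$, and write $A+x$ and $A-x$ for adding and removing an item.

The groups $\Gamma=\prod_jSL_{p_j}(\mathbb Q)$ and $\operatorname{Aut}(\mathbb C)$ act on items and on $V$, and their actions commute. Call a construction *canonical* if it commutes with both.

We use three standard facts. The space $V$ is irreducible under $\Gamma$. The group $\operatorname{Aut}(\mathbb C)$ is transitive on generic tuples of a given length. A subspace canonically attached to $A$ is defined over the field $\mathbb Q(A)$.

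**Lemma A.2.** *Let $\Lambda$ canonically assign to each set $A$ of $K$ items a subspace with $L(A)\subseteq\Lambda(A)\subsetneq V$. For $|A|\le K$, put*
$$\mathsf C(A)=\bigcap_{A'\supseteq A,\ |A'|=K}\Lambda(A').$$
*Let $t=\lceil\varepsilon P\rceil$. Suppose that either (a) $\dim\Lambda\le K+t$, or (b) the items are plain and $p$ is sufficiently large in terms of $\varepsilon$. Then $\mathsf C(A)=L(A)$ whenever $|A|\le K-3t$.*

*Proof.* We may assume $K\ge3t$. The family $\mathsf C$ is canonical and increasing, and $\mathsf C(\emptyset)=0$ by irreducibility. For $|A|=k<K$, put
$$s_k=\dim \mathsf C(A+x)/\mathsf C(A).$$
We have $s_k\ge1$, because $b(x)$ avoids every proper subspace defined over $\mathbb Q(A)$. Also $\sum_ks_k=\dim\Lambda<P$.

**Step 1: the increments are monotone.** This step adapts the stationarity arguments of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023). We claim that if $s_k<K-k$, then
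$$\mathsf C(A+x)/\mathsf C(A)\longrightarrow \mathsf C(A_1+x)/\mathsf C(A_1)\quad\text{is injective for }A\subseteq A_1,\ |A_1|\le k. \tag{6}$$
In particular, $s_0\le s_1\le\dots\le s_k$.

It suffices to treat $|A_1|=k$. For a $j$-set $Y$ generic over $A+x$, with $j\le K-|A|$, put
$$\mathsf N(Y)=\mathsf C(A+x)\cap \mathsf C(A\cup Y),\qquad \nu_j=\dim\mathsf N(Y).$$
Suppose $\nu_j=\nu_{j+1}$. Then exchanging one item of $Y$ does not change $\mathsf N(Y)$. Any two choices of $Y$ are joined by exchanges, through a set generic over both. So $\mathsf N(Y)$ does not depend on $Y$.

By definition, $\mathsf C(A)$ is the intersection of the spaces $\mathsf C(A\cup Y)$ over $j$-sets $Y$ generic over $A$. Finitely many of these suffice, and an automorphism fixing $A$ makes each of them generic over $A+x$. Hence $\nu_j=\nu_{j+1}$ implies $\mathsf N(Y)=\mathsf C(A)$.

If (6) fails, $\nu_j$ therefore increases strictly from $j=k-|A|$ to $j=K-|A|$. The image of the map in (6) then has dimension
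$$\dim \mathsf C(A+x)-\nu_{k-|A|}\ge K-k>s_k,$$
which is impossible. This proves the claim.

In case (a), at most $t$ of the increments exceed one. So $s_k=1$ for some $k\in[K-t-2,K-2]$. By Step 1 all earlier increments equal one, which proves the lemma in this case.

Now assume (b). Some $k\in[K-2t,K-t-1]$ has $s_k\le P/t\le1/\varepsilon<K-k$, so Step 1 applies. Since $t>2/\varepsilon$, three consecutive increments among $s_{K-3t+1},\dots,s_{K-2t}$ agree. Write
$$s_{l-1}=s_l=s_{l+1}=s\le1/\varepsilon .$$

**Step 2: transport is independent of the path.** Consider all sets of sizes $l$, $l+1$ and $l+2$, or only those that contain a given item. Suppose each carries a vector space, with compatible isomorphisms along inclusions. We show that this identifies all the spaces unambiguously.

Any two sets are joined by exchanges, and transport among subsets of one set is unambiguous. It therefore suffices to consider a cycle of $l$-sets $A_i$ whose consecutive unions are generic sets of size $l+1$. Choose an item $z$ generic over the whole cycle, and put $A_i'=(A_i\cap A_{i+1})+z$. Then
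$$A_i,\ A_i',\ A_{i+1}\subseteq(A_i\cup A_{i+1})+z,\qquad A'_{i-1},\ A_i,\ A'_i\subseteq A_i+z .$$
Transport around $(A_i)$ is thus conjugate to transport around $(A'_i)$. The sets of the new cycle have one more item in common. Delete consecutive repetitions and iterate. After at most $l$ rounds the cycle is constant, so the transport is trivial.

**Step 3: an auxiliary representation.** For $x\in A$ and $l\le|A|\le l+2$, the spaces $\mathsf C(A)/\mathsf C(A-x)$ have dimension $s$. By (6), inclusions induce isomorphisms between them. Step 2 identifies them with one space $Q(x)$. For $v\in \mathsf C(A)$, write $[v]_x\in Q(x)$ for its class, and define
$$\tilde V_A=\Big(V\oplus\bigoplus_{x\in A}Q(x)\Big)\Big/\Big\{\big(v,(-[v]_x)_x\big):v\in \mathsf C(A)\Big\}.$$

The natural map $\tilde V_A\to\tilde V_{A+y}$ is well defined, because $[v]_y=0$ for $v\in \mathsf C(A)$. It is onto, because $\mathsf C(A+y)\to Q(y)$ is onto. The two spaces have equal dimension, so the map is an isomorphism.

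Step 2 now gives one space $\tilde V$ of dimension at most $(s+1)P$, with maps $\iota:V\to\tilde V$ and $\iota_x:Q(x)\to\tilde V$ such that
$$\iota v=\sum_{x\in A}\iota_x[v]_x\qquad\text{for }v\in \mathsf C(A). \tag{7}$$
No choices were made. Hence $\Gamma$ acts linearly and $\operatorname{Aut}(\mathbb C)$ acts semilinearly on $\tilde V$, compatibly with these maps. The kernel of $\iota$ is $\Gamma$-invariant and lies in $\mathsf C(A)\ne V$, so it is zero.

**Step 4: conclusion.** Every finite-dimensional complex representation of the abstract group $SL_q(\mathbb Q)$ is the restriction of an algebraic representation of $SL_q$ (Steinberg, 1985). Thus $\tilde V$ is completely reducible. There is an equivariant map $\varpi_0:\tilde V\to V$ with $\varpi_0\iota=\mathrm{id}$, and $\dim\operatorname{Hom}_\Gamma(\tilde V,V)\le s+1$. Put
$$\Phi(x)=\sum_{\varpi\in\operatorname{Hom}_\Gamma(\tilde V,V)}\varpi\,\iota_xQ(x)\subseteq V .$$
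This subspace is canonical and has dimension at most $s(s+1)$.

Being canonical, $\Phi$ is a rational map over $\mathbb Q$ into a Grassmannian, and it is $\Gamma$-equivariant. By Zariski density it is equivariant under $\prod_jSL_{p_j}(\mathbb C)$. So $\Phi(x)$ is invariant under the stabilizer of $x=(a^1,\dots,a^D)$.

Suppose $\Phi(x)\not\subseteq\mathbb Cb(x)$. Then for some $j$ it has nonzero image in
$$(\mathbb C^{p_j}/\mathbb Ca^j)\otimes\bigotimes_{i\ne j}\mathbb C^{p_i}.$$
That image is invariant under $SL_{p_j-1}$, so its dimension is at least $p-1$. For large $p$ this exceeds $s(s+1)$, a contradiction.

Hence $\Phi(x)\subseteq\mathbb Cb(x)$. Applying $\varpi_0$ to (7) gives $\mathsf C(A)=L(A)$ for $|A|=l$. All increments are positive, so the same holds for every smaller set. ∎

### A.4 Proof of Proposition 1

We may take $\varepsilon$ small. Put $t=\lceil\varepsilon P/6\rceil$, and use Lemma A.2 with $\varepsilon/6$. For large $p$,
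$$R\le R_d-5t,\qquad t\ge n,\qquad t^2/2>Pn.$$

**Part (i).** Apply Lemma A.2(b) with $K=R_d$ and $\Lambda(A)=\operatorname{vert}E_d(L(A))$. This subspace is proper because $I_d(L(A))\neq0$. Vertices grow when items are added, so the vertex for a smaller set lies in $\mathsf C(A)$. Therefore
$$\operatorname{vert}E_d(L(A))=L(A)\qquad\text{for }|A|\le R_d-3t. \tag{8}$$
This proves (i).

**The marked version.** For marked items $(b_r,F_r)$, let $\mathbb T_r$ be the $n$-dimensional tangent space to $\Sigma$ at $b_r$, and put
$$\tilde E(A)=E_d(L(A))+\sum_r\mathbb T_rF_r .$$
We claim that
$$\operatorname{vert}\tilde E(A)=L(A)\qquad\text{for }|A|\le R_d-4t. \tag{9}$$

*Case $d\ge3$.* Take any $v\notin L(A)$, and let $U$ be spanned by $t$ rank-one tensors generic over $A$ and $v$. Then $v\notin L(A)+U$, so (8) gives $\partial_vI_d(L(A)+U)\ne0$. Lemma A.1, applied to $\partial_vI_d(L(A))$, yields
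$$\dim\partial_vI_d(L(A))\ge t^2/2>Pn\ge\dim\tilde E(A)/E_d(L(A)).$$
By (4), $v\notin\operatorname{vert}\tilde E(A)$.

*Case $d=2$.* For $|A|=k$, write $\dim\operatorname{vert}\tilde E(A)=k+e_k$ with $e_k\ge0$. Adding an item increases $\dim\tilde E$ by at most $P-k-e_k+n$. Moreover, $\tilde E=H_2$ when $k=0$, and $\tilde E=V_2$ when $k=R_2+1$. Hence
$$\sum_{k=0}^{R_2}e_k\le\sum_{k=0}^{R_2}(P-k+n)-(\dim V_2-\dim H_2).$$
By Theorem 2, both terms on the right equal $(1-2^{1-D}+o(1))P^2/2$. So $\sum_ke_k=o(P^2)$, and some $K\in[R_2-t,R_2]$ has $e_K\le t$. Since $\varepsilon$ is small, $K+t<P$. Lemma A.2(a), with $\Lambda=\operatorname{vert}\tilde E$, now gives (9).

For $|A|=R$, apply (9) after adding $t$ further generic items. Lemma A.1 and (4) then give, for every $d\ge2$,
$$\dim\,(vV_{d-1}+\tilde E)/\tilde E\ge t+1>n\qquad\text{for all }v\notin L. \tag{10}$$

**Part (ii).** Almost every real $T\in E_d(L)$ can be written as $T=h+\sum_rb_rF_r$. Here $b_r$ is the layer $B_r$ before normalization, $h\in H_d$, and the factors, the $F_r$ and $h$ are jointly generic.

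Let $\mathcal Z$ be the Zariski closure of all tensors of this form, with the layers also varying. By generic smoothness, $T$ is a smooth point of $\mathcal Z$, and its tangent space is the image $\tilde E$ of the differential of the parametrization.

Suppose $T\in E_d(L(B'))$. Then $T+B'_rV_{d-1}\subseteq\mathcal Z$, so $B'_r\in\operatorname{vert}\tilde E=L$ for each $r$.

The trisecant lemma states that the span of $R$ general points of an irreducible nondegenerate projective variety of codimension at least $R$ contains no other point of the variety (Chiantini and Ciliberto, 2002, Proposition 2.6). It applies because $R\le P-n$. So each $B'_r$ is proportional to a true layer.

If a true layer, say $B_1$, were missing from $B'$, then $b_1F_1\in E_d(L_{-1})$, where $L_{-1}$ is the span of the other layers. Since $F_1$ is generic, this would give $b_1\in\operatorname{vert}E_d(L_{-1})=L_{-1}$, which is false. This proves (ii).

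**Part (iii).** We first show that
$$v_r\in\mathbb T_r,\quad \sum_rv_rF_r\in E_d(L)\quad\Longrightarrow\quad v_r\in\mathbb Cb_r\ \text{ for all } r. \tag{11}$$
The space $E'=E_d(L)+\sum_{r\ne1}\mathbb T_rF_r$ lies in $\tilde E$ and does not involve $F_1$. Genericity and $R\le P-n$ give $\mathbb T_1\cap L=\mathbb Cb_1$.

By (10), for each nonzero $v\in\mathbb T_1/\mathbb Cb_1$, the subspace $\{F:vF\in E'\}$ has codimension greater than $n$. The directions $v$ form a projective space of dimension $n-2$. So the union of these subspaces lies in a proper subvariety, which misses the generic $F_1$. This proves (11) for $r=1$, and the other indices follow by symmetry.

Let $\Pi(B')$ be the orthogonal projection onto the complement of the real space $E_d(L(B'))$. It is smooth near $B$, since the dimension of this space is locally constant. Write $b_r=c_rB_r$ and differentiate the identity
$$\Pi(B')\Big(h+\sum_rc_rB'_rF_r\Big)=0$$
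at $B'=B$. This gives $\dot\Pi\,T=-\Pi(B)\sum_rc_r\dot B_rF_r$. By (11), the map $B'\mapsto\Pi(B')T$ is an immersion at $B$ on the manifold of unit layers.

For $T'$ near $T$ and $B',B''$ near $B$, it follows that
$$c\operatorname{dist}(B',B'')\le\|\Pi(B')T'-\Pi(B'')T'\|.$$
Under the hypotheses of (iii), the right side equals $\|\Pi(B'')(T'-T'')\|\le\|T'-T''\|$. ∎

### A.5 Upper Bounds

*Proof of Lemma 2.* Almost surely, the calibration step returns $d$ and $q=\dim I_d(L)$. By Lemma 1 and nondegeneracy, the positive semidefinite form $M(f,g)=\mathbf E f(\Theta)g(\Theta)$ has kernel $I_d(L)$. The population version of $\hat J$ is a linear function of the projection onto this kernel. It is positive semidefinite, and its own kernel is $L$ by Proposition 1(i).

The Davis–Kahan theorem bounds the error in an eigenprojection by a constant times the perturbation, divided by the population eigengap (Yu, Wang and Samworth, 2015). Two applications give $\|\Pi_{\hat L}-\Pi_L\|\le C\|\hat M-M\|$. Now use (2). ∎

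*Proof of Theorem 1(b).* Call $T\in V_k$ *stable* if there are $\gamma,C>0$ such that
$$\operatorname{dist}(B',B'')\le C\|T'-T''\|$$
for all pairs $(B',T'),(B'',T'')\in\mathcal M_k$ with $T'$ and $T''$ within $\gamma$ of $T$. Stability is an open condition. We first find $k\le d$ for which almost every $T\in E_k^\circ(L)$ is stable.

The intervals $(R_{k-1},R_k]$ with $2\le k\le d$ cover $[R,R_d]$. For large $P$, there are therefore $k\le d$ and $R'\ge R$ with
$$R_{k-1}<R'\le R_k-\varepsilon P/d.$$
Adjoin $R'-R$ auxiliary generic real layers, with span $U$. A form that annihilates both $E_k^\circ(L)$ and $UV_{k-1}$ vanishes on $L+U+\Sigma$. By Lemma 1,
$$E_k^\circ(L)+UV_{k-1}=E_k(L+U).$$

Thus for almost every $T\in E_k^\circ(L)$ there is $T_U\in UV_{k-1}$ such that Proposition 1(ii,iii) applies to $T+T_U$ and the $R'$ layers. Append the auxiliary layers to each competing configuration, and add $T_U$ to each competing tensor. This transfers both conclusions to $T$ and the original $R$ layers.

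By uniqueness and compactness, any pair $(B',T')\in\mathcal M_k$ with $T'$ near $T$ has $B'$ near $B$, up to signs and order. The local bound then shows that $T$ is stable.

Next, suppose $T=\mathbf E_{B,G}\,g(\Theta)\Theta^k$ is stable, and use estimator (3) in degree $k$. For small $\delta$, every $(B',G')$ in the neighbourhood has its tensor $T'$ within $\gamma/2$ of $T$. The minimizer satisfies $\|\tilde T-T'\|\le2\|\hat T-T'\|$.

If $\|\hat T-T'\|\le\gamma/4$, stability gives $\operatorname{dist}(\hat B,B')\le C\|\hat T-T'\|$. Otherwise the same bound holds with a larger constant, because the loss is bounded. By (2), the risk is at most
$$C\sigma^{k+\deg g}/\sqrt N .$$

For the first assertion, take $g=1$ and let $\mathcal G_B$ be the open set of laws whose $k$th moment is stable. Any law can be approximated by a nondegenerate law $G$, by mixing. Under $G$, the values of $(1,\Theta^k)$ span $\mathbb R\oplus E_k^\circ(L)$. Reweight $G$ by $1+h$, where $h$ is a small mean-zero linear function of this vector. The $k$th moment then ranges over an open subset of $E_k^\circ(L)$, which contains stable points. Hence the nondegenerate laws in $\mathcal G_B$ are dense.

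For the second assertion, let $G$ be nondegenerate. The map $g\mapsto\mathbf E\,g(\Theta)\Theta^k$ sends forms of degree $k$ onto $E_k^\circ(L)$. Indeed, a form $f$ that annihilates its image has $\mathbf Ef(\Theta)^2=0$, and so vanishes on $L+\Sigma$. Almost every small $g$ of degree $k$ therefore gives a stable tensor. Since $\sigma\ge1$ and $k\le d$, both bounds follow. ∎

### A.6 Lower Bounds

*Proof of Theorem 1(a,c).* Put $k=d$ for (a) and $k=4$ for (c). For layers $B'$, write
$$\Theta'=\sum_rw_rB'_r+S,\qquad \mu_{B'}=(1,\Theta',\dots,\Theta'^{\,k-1}),\qquad M(B')=\mathbf E_G\,\mu_{B'}\mu_{B'}^{\top}.$$
By nondegeneracy, $M(B')$ has range $\bigoplus_{j<k}E_j^\circ(L(B'))$. Its rank is maximal at the generic $B$, and hence locally constant. So the pseudoinverse $M(B')^+$ is bounded near $B$.

For every $B'$ near $B$, this range contains $\mathbf E_G\mu_B$. In case (a), the range is the whole space by Lemma 1. In case (c), the first and third moments vanish, and
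$$\mathbf E\,\Theta^2=\sum_r\mathbf E(w_r^2)B_r^2+\mathbf E\,S^2\in H_2\subseteq E_2^\circ(L(B')).$$

Obtain $B'$ by moving $B_1$ a small distance $\eta$ among unit rank-one tensors, and put
$$h=\mu_{B'}^\top M(B')^+\big(\mathbf E_G\mu_B-\mathbf E_G\mu_{B'}\big),\qquad G'=(1+h)G .$$
Then $|h|\le C\eta$ and $\mathbf E_{G'}\mu_{B'}=\mathbf E_G\mu_B$. So $G'$ is a probability law, and the two signal distributions have the same moments of order below $k$.

We compare the observed densities $q$ and $q'$ as in Bandeira et al. (2020). Let $\bar\theta$ be the common mean of the signals, and let $\Delta_j$ be the difference of their $j$th centred moment tensors. Then $\Delta_j=0$ for $j<k$, and $\|\Delta_j\|\le C^j\eta$ for all $j$.

Let $\varphi$ be the $N(\bar\theta,\sigma^2I)$ density. Jensen's inequality and $\sigma\ge1$ give $q\ge c\varphi$. The Hermite expansion then yields
$$\chi^2(q'\,\|\,q)\le C\int\frac{(q'-q)^2}{\varphi}=C\sum_{j\ge k}\frac{\|\Delta_j\|^2}{j!\,\sigma^{2j}}\le\frac{C\eta^2}{\sigma^{2k}} .$$

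Take $\eta=c\min\{1,\sigma^k/\sqrt N\}$ with $c$ small. Then $(B',G')$ lies in the $\delta$-neighbourhood, and the last bound is at most $1/N$. The two $N$-sample laws have $\chi^2$ divergence at most $e-1$, so their total variation distance is below $2/3$. Le Cam's two-point inequality gives $\mathfrak R_\delta(B,G)\ge\eta/6$. ∎
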